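# Large-Margin Multiple Instance Learning from Randomly Placed Clips: A One-Step Head Start Replaces Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Detectors for sequential data are often trained on clips whose labels say whether a signature occurs, but not where. This is multiple instance learning (MIL) with dependent instances, which in general is as hard as learning DNF formulas. We show that independence can be replaced by two properties of how the labels are collected: a) clips are cut at random positions, and b) the detector has a one-step head start, meaning that the last negative clip before a signature already ends in a positive instance, and the first negative clip after it still begins with one.

Given these properties and a linear margin $\gamma$, a one-pass perceptron learns to fire on these boundary instances and stay silent inside negative clips. From $n$ clips, its expected error per time step is at most $8/(\gamma\sqrt n)$, with no independence or mixing assumption on the stream. If signatures are short and well separated, and the label ignores the two end instances, then $O(T^2/(\gamma\epsilon)^2)$ clips of length $T$ give clip error $\epsilon$.

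The head start cannot simply be dropped. If the label is the OR of all $T$ instances, an efficient learner for the same streams yields polynomial-size circuits that learn DNF. Statistical query algorithms then fail even when every signature is a run of exactly $k$ positives, for any fixed $k$.

## 1 Introduction

Keyword spotters and gesture recognizers slide a classifier over a stream of sensor data. Their training sets usually consist of long clips, in which the class signature occupies a short and unmarked interval. Dennis, Pabbaraju, Simhadri and Jain [7] built the EMI-RNN method on two observations about such data: a) the signature is short, so a clip can be treated as a bag of windows in the MIL sense, and b) the signature can be recognized before all of it has been seen. They used the first observation to refine labels and the second to save computation at prediction time.

Their work raises the question of when a signature can provably be learned from clip labels. Their recovery theorem assumes independent noise in the negative instances. However, the windows of a real clip overlap, and the background contains other words or gestures with their own temporal structure. For arbitrarily dependent bags, MIL is DNF-hard [1].

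We show that a two-sided form of the second observation removes this obstacle. Suppose that bags of $T$ consecutive instances are cut at random positions, and that instances are linearly separable with margin $\gamma$. Suppose also that positives occur in short, well separated stretches. The stream is otherwise arbitrary. Writing $c_t$ for the instance labels, we obtain the following separation.

| Bag label | Predicting the label of a new bag |
|---|---|
| $c_2\vee\dots\vee c_{T-1}$ | error $\epsilon$ after one pass over $64T^2/(\gamma\epsilon)^2$ bags (Corollary 3.3) |
| $c_1\vee\dots\vee c_T$ | error $1/20$ is DNF-hard under non-uniform reductions (Theorem 3.4) |

The first rule arises if the learner keeps one more instance at each end than the annotator saw. It also arises if signatures last at least two steps and the annotator needs two of them to notice one. For isolated signatures the annotator may need more steps, up to a known bound, and the number may vary adversarially. The learned detector then fires earlier than the annotator on all but a small fraction of signatures (Corollary 3.2).

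The algorithm uses only negative bags and rests on a cancellation. Sliding a negative bag by one step usually gives another negative bag. So if we evaluate a statistic at two adjacent offsets within a negative bag and subtract, everything cancels in expectation except at the moments when a signature enters or leaves. Each such moment involves a positive instance at one end of the bag and a negative instance at the other. The learner cannot identify these moments. It can nevertheless choose a statistic that is always orthogonal to its current classifier, and that correlates with the target whenever a positive is missed.

## 2 Related work

**Multiple instance learning.** MIL was introduced in [8], and labels that require several positives were considered in [17]. For i.i.d. instances, Blum and Kalai [3] reduce MIL to learning with one-sided noise. For arbitrary bags, Auer, Long and Srinivasan [1] prove DNF-hardness. Their construction does not settle the case of randomly placed clips, where partially covered signatures give the learner extra information.

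Sabato and Tishby [14] allow arbitrary bags, but their algorithm needs an instance learner that tolerates arbitrary one-sided noise. Goel and Klivans [9] treat dependent bags and margin halfspaces in time exponential in $1/\gamma$. General algorithms for polyhedra with a margin, including that of Patel and Vempala [13], are superpolynomial when both $T$ and $1/\gamma$ grow.

The closest result is Theorem 3.1 of [7]. It allows dependent positives, but needs independent isotropic sub-Gaussian noise in the negatives and well separated class means. We drop these conditions, and assume instead random placement, a margin and the head start.

**Techniques.** Our convergence argument follows Novikoff [12]. Our update weights instances inversely to their current margin, an idea from learning with Massart noise [4, 5]. Those works guarantee error close to the noise bound, which is vacuous here because the two distributions we compare can agree on most of their mass. The new step is to pair the two ends of a bag.

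The lower bounds use hybrid arguments, minimax over circuits [11], and the Fourier method for statistical queries [2, 10]. The geometric chain in Appendix B is similar in spirit to dual witness constructions for ODD-MAX-BIT [16].

## 3 Method

### 3.1 Problem setting

A stream is a random sequence of instances $Z_t\in\mathbb R^d$, $t\in\mathbb Z$, with $\|Z_t\|\le1$. For example, $Z_t$ may be a feature vector of the $t$-th window of a signal. Bag $s$ is $(Z_{s+1},\dots,Z_{s+T})$ and has label $Y_s\in\{0,1\}$. The learner receives $n$ independent copies of $(Z_1,\dots,Z_T,Y_0)$.

Throughout, **the process $(Z_t,Y_t)_t$ is stationary.** This expresses random placement of the bags. Indeed, any fixed finite recording with any labels, read cyclically from a uniformly random origin, is stationary.

A stream is *$\gamma$-separable* if some unit vector $w^*$ satisfies $|w^*\cdot Z_t|\ge\gamma$ almost surely. We then write $c_t=\mathbf 1[w^*\cdot Z_t>0]$. It is *sparse* if its positives lie in stretches of at most $T-1$ steps, separated by at least $2T$ negatives. A vector $w$ defines the detector $h_w(z)=\mathbf 1[w\cdot z\ge0]$.

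Define the events
$$U=\{Y_0=0,\ Y_1=1\},\qquad V=\{Y_{-1}=1,\ Y_0=0\}.$$
On $U$ the label is about to turn on, and the detector should fire on $Z_T$. On $V$ it has just turned off, and the detector should fire on $Z_1$. The learner observes neither event.

The detector should also stay silent in the interior of a negative bag. Fix an integer $2\le\theta\le(T+1)/2$, the basic case being $\theta=2$. Let $\rho_t=\frac1T+\mathbf 1[t=\theta]+\mathbf 1[t=T+1-\theta]$. For a function $f$ of an instance, put
$$L_+[f]=\mathbb E\big[\mathbf 1_Uf(Z_T)+\mathbf 1_Vf(Z_1)\big],\qquad L_-[f]=\mathbb E\Big[(1-Y_0)\sum_{t=\theta}^{T+1-\theta}\rho_tf(Z_t)\Big].$$
With $\ell_u^{\pm}(z)=\max(0,1\mp u\cdot z)$, the error per time step and its hinge relaxation are
$$\mathrm{err}(w)=L_+[1-h_w]+L_-[h_w],\qquad \mathrm{hinge}(u)=L_+[\ell_u^+]+L_-[\ell_u^-].\tag{3.1.1}$$

### 3.2 The Edge Perceptron

If $w\cdot a<0$ and $w\cdot b<0$, define
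$$F_w(a,b)=\frac{|w\cdot b|\,a-|w\cdot a|\,b}{|w\cdot a|+|w\cdot b|}.\tag{3.2.1}$$
Otherwise let $F_w(a,b)=0$. Geometrically, (3.2.1) is the point at which the segment from $a$ to $-b$ crosses the current hyperplane. For a bag $Z$, let
$$g(w;Z)=F_w(Z_T,Z_2)+F_w(Z_1,Z_{T-1})-2\sum_{t=\theta}^{T+1-\theta}\rho_t\,h_w(Z_t)\,Z_t.\tag{3.2.2}$$

> **Algorithm 1 (Edge Perceptron).**
> 1. Set $w_1=0$.
> 2. For $i=1,\dots,n$, read the labeled bag $(Z^{(i)},y^{(i)})$ and set $w_{i+1}=w_i+(1-y^{(i)})\,g(w_i;Z^{(i)})$.
> 3. Output $\hat w$ chosen uniformly from $w_1,\dots,w_n$.

Each bag costs $O(Td)$ arithmetic operations. If the output index is drawn in advance, the algorithm stores only $O(d)$ numbers.

### 3.3 Analysis

**Theorem 3.1.** *Let $(Z_t,Y_t)_t$ be any stationary process with $\|Z_t\|\le1$. If $\theta>2$, assume that every maximal run of zeros in $(Y_s)_s$ has length at least $\theta-1$. Then, for every $u\in\mathbb R^d$,*
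$$\mathbb E\,\mathrm{err}(\hat w)\le3\,\mathrm{hinge}(u)+\frac{8\|u\|}{\sqrt n}.$$

See Appendix A for the proof. The margin and the head start enter only through $\mathrm{hinge}(u)$, so the guarantee degrades continuously when they are violated. The next two results are cases in which $\mathrm{hinge}(w^*/\gamma)=0$.

**Corollary 3.2 (localization).** *Consider a $\gamma$-separable stream whose positives form finite runs, called signatures, separated by at least $2T$ negatives and occurring at rate $\lambda>0$ per step. Each signature $I$ has an unknown threshold $2\le\theta_I\le\min(\theta,|I|)$. A bag is positive iff it contains at least $\theta_I$ instances of some signature $I$.*

*Call $I$ missed unless $h_{\hat w}$ fires on its $(\theta_I-1)$-th instance from each end. Call a firing a false alarm if it is at distance at least $\theta-1$ from every signature. If $n\ge64/(\gamma\lambda\epsilon)^2$, the expected total rate of missed signatures and false alarms is at most $\epsilon\lambda$.*

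For $\theta=2$, this concerns the exact first and last instance of each signature, and every firing on a negative counts as a false alarm. Taking $\theta_I=|I|=\theta=k$ makes a bag positive when it contains all $k$ consecutive positives, as in the formulation of [7].

**Corollary 3.3 (bag prediction).** *Consider a $\gamma$-separable stream with $Y_0=\max_{2\le t\le T-1}c_t$. Run Algorithm 1 with $\theta=2$, and predict $\hat Y=\max_{2\le t\le T-1}h_{\hat w}(Z_t)$ on a new bag. Then*
$$\Pr[\hat Y\ne Y_0]\le\frac{8T}{\gamma\sqrt n}+\Pr\big[Y_s=1\text{ for all }|s|\le T-2\big].$$
*The last term is zero for sparse streams.*

**Remark 1.** Removing the last term would solve MIL for margin halfspaces with arbitrary bags. To see this, repeat a given bag of $T-2$ instances periodically, with a random phase.

**Remark 2.** The algorithm and its proof use only inner products. They therefore apply to nonlinear detectors in the Hilbert space of any kernel bounded by one.

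**Remark 3.** Suppose labels are flipped independently with known probability $\eta<1/2$. Replace $1-y$ in the update by its unbiased estimate $(1-\eta-\tilde y)/(1-2\eta)$, where $\tilde y$ is the observed label. The proof then gives $\mathbb E\|w_{n+1}\|^2\le64n/(1-2\eta)^2$. So Theorem 3.1 holds with its last term divided by $1-2\eta$.

### 3.4 Hardness without the head start

We now consider the OR label $Y_0=\max_{1\le t\le T}c_t$. Bags are still placed at random.

**Theorem 3.4.** *Suppose an algorithm runs in time $\mathrm{poly}(d,T,1/\gamma)$ and, on every sparse $\gamma$-separable stream with OR labels, predicts the label of a new bag with error probability at most $1/20$. Then polynomial-size DNF formulas are PAC learnable under arbitrary distributions by polynomial-size circuits.*

DNF learning is hard under standard pseudorandomness assumptions; see [6]. The proof, in Appendix B, uses stretches whose positives need not be consecutive. Our last result covers consecutive positives, unconditionally, for statistical query (SQ) algorithms. These access the data only through expectations of $[-1,1]$-valued functions of a labeled bag, up to an additive tolerance.

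**Theorem 3.5.** *Let $k\ge1$, let $m$ be a large power of $2^{10}$, and let $T=k(m-1)+1$. There is a family of sparse $\gamma$-separable streams with OR labels such that:*

*a) $d,1/\gamma\le\mathrm{poly}(m)$, every signature is a run of exactly $k$ positives, and $p=\Pr[Y_0=1]\ge\frac1{5(m+1)}$;*

*b) any SQ algorithm that achieves bag error below $p/2$ with probability $2/3$ on every stream in the family needs $m^{\Omega(\log m)}$ queries or tolerance $m^{-\Omega(\log m)}$.*

See Appendix C for the proof. Always answering zero gives error $p$. For $k\ge2$, Corollary 3.3 learns the same streams in polynomial time once a positive label requires two positives instead of one. Like the lower bound for parities, this one uses linear structure and is specific to the SQ model.

## 4 Conclusions and future work

For randomly placed clips of a sparse stream with a margin, one step of head start at each end separates a one-pass perceptron from DNF-hardness. This suggests keeping a little unlabeled context around annotated clips, although we have not tested the method empirically.

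Three questions remain: a) whether the margin can be removed, b) whether a head start at only one end suffices, and c) whether an efficient learner needs the factor $T^2$ in Corollary 3.3, given that polylogarithmic dependence suffices statistically [14].

## A Proof of Theorem 3.1

### A.1 Preliminaries

We begin with two consequences of stationarity and one property of $F_w$.

**Lemma A.1.** *If $F$ is bounded and $F(a,b)=-F(b,a)$, then*
$$\mathbb E\big[(1-Y_0)\big(F(Z_T,Z_2)+F(Z_1,Z_{T-1})\big)\big]=\mathbb E\big[\mathbf 1_UF(Z_T,Z_2)+\mathbf 1_VF(Z_1,Z_{T-1})\big].$$

*Proof.* We have $1-Y_0-\mathbf 1_U=(1-Y_0)(1-Y_1)$ and $1-Y_0-\mathbf 1_V=(1-Y_{-1})(1-Y_0)$. Hence the two sides differ by
$$\mathbb E[(1-Y_0)(1-Y_1)F(Z_T,Z_2)]+\mathbb E[(1-Y_{-1})(1-Y_0)F(Z_1,Z_{T-1})].$$
Shifting time by one step turns the second term into $\mathbb E[(1-Y_0)(1-Y_1)F(Z_2,Z_T)]$. This cancels the first term. ∎

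**Lemma A.2.** *In the setting of Theorem 3.1, every $f\ge0$ satisfies*
$$\mathbb E[\mathbf 1_Uf(Z_2)+\mathbf 1_Vf(Z_{T-1})]\le L_-[f].$$

*Proof.* On $U$ a run of zeros ends at $0$, so $Y_{2-\theta}=0$. On $V$ a run of zeros starts at $0$, so $Y_{\theta-2}=0$. The left side is therefore at most
$$\mathbb E[(1-Y_{2-\theta})f(Z_2)]+\mathbb E[(1-Y_{\theta-2})f(Z_{T-1})]=\mathbb E\big[(1-Y_0)\big(f(Z_\theta)+f(Z_{T+1-\theta})\big)\big],$$
which is at most $L_-[f]$. ∎

**Lemma A.3.** *The map $F_w$ is antisymmetric. For $\|a\|,\|b\|\le1$ we have $\|F_w(a,b)\|\le1$, $w\cdot F_w(a,b)=0$, and, for every $u$,*
$$u\cdot F_w(a,b)\ge\big(1-h_w(a)-\ell_u^+(a)\big)-\big(h_w(b)+\ell_u^-(b)\big).\tag{A.1.1}$$

*Proof.* The first three claims are immediate from (3.2.1). If $h_w(a)=1$ or $h_w(b)=1$, the left side of (A.1.1) is zero and the right side is nonpositive. Otherwise $F_w(a,b)=\alpha a-(1-\alpha)b$ for some $\alpha\in[0,1]$. Since $u\cdot a\ge1-\ell_u^+(a)$ and $-u\cdot b\ge1-\ell_u^-(b)$, we get $u\cdot F_w(a,b)\ge1-\ell_u^+(a)-\ell_u^-(b)$. ∎

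### A.2 Main Proof

Write $G(w)=(1-Y_0)\,g(w;Z)$ for the update produced by a fresh bag.

*Proof of Theorem 3.1.* We combine two facts, proved below: a) the updates increase the norm of the iterate slowly (Lemma A.4), and b) their expected correlation with $u$ is at least the current error, less a hinge term (Lemma A.5).

By the first fact, $\|w_{i+1}\|^2\le\|w_i\|^2+64$, so $\|w_{n+1}\|\le8\sqrt n$. Since $w_i$ is independent of the $i$-th bag, the second fact gives
$$8\|u\|\sqrt n\ge\mathbb E[u\cdot w_{n+1}]\ge\sum_{i=1}^n\big(\mathbb E\,\mathrm{err}(w_i)-3\,\mathrm{hinge}(u)\big).$$
Dividing by $n$ proves the theorem. ∎

**Lemma A.4.** *For every $w$ and every bag, $w\cdot G(w)\le0$ and $\|G(w)\|\le8$.*

*Proof.* The two $F_w$ terms of (3.2.2) are orthogonal to $w$, and $h_w(z)\,(w\cdot z)\ge0$ for all $z$. Also $\sum_{t=\theta}^{T+1-\theta}\rho_t\le3$, so $\|G(w)\|\le1+1+2\cdot3$. ∎

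**Lemma A.5.** *For all fixed $w$ and $u$, $\mathbb E[u\cdot G(w)]\ge\mathrm{err}(w)-3\,\mathrm{hinge}(u)$.*

*Proof.* Apply Lemma A.1, then (A.1.1), and then Lemma A.2 with $f=h_w+\ell_u^-$. This shows that the two $F_w$ terms contribute at least
$$L_+[1-h_w]-L_+[\ell_u^+]-L_-[h_w]-L_-[\ell_u^-].\tag{A.2.1}$$
Next, $-h_w(z)\,(u\cdot z)\ge h_w(z)-\ell_u^-(z)$ for every $z$. So the sum in (3.2.2) contributes at least
$$2L_-[h_w]-2L_-[\ell_u^-].\tag{A.2.2}$$
Adding (A.2.1) and (A.2.2) gives $\mathrm{err}(w)-L_+[\ell_u^+]-3L_-[\ell_u^-]$, which proves the lemma. ∎

### A.3 Proofs of the corollaries

*Proof of Corollary 3.2.* A signature $I=[o,e]$ makes bag $s$ positive exactly when
$$s+T\ge o+\theta_I-1\quad\text{and}\quad s+1\le e-\theta_I+1.$$
At least $T+1$ negative bags lie between consecutive signatures. So the run condition of Theorem 3.1 holds, and signatures correspond bijectively to runs of positive bags. The last negative bag before $I$ ends at $o+\theta_I-2$. The first negative bag after $I$ starts at $e-\theta_I+2$. These are the $(\theta_I-1)$-th instances from the two ends of $I$, and both are positive. By stationarity, the rate of missed signatures is at most $L_+[1-h_{\hat w}]$.

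Suppose $\theta\le t\le T+1-\theta$ and $t\in I$. Some $\theta_I$ consecutive positions of $I$ include $t$, and they all lie in $[1,T]$, so $Y_0=1$. Thus $L_-$ involves only negative instances, and $\mathrm{hinge}(w^*/\gamma)=0$.

Finally, let $t$ be at distance at least $\theta-1$ from every signature. It lies in a run of at least $2T$ negatives, so $[t,t+T-1]$ or $[t-T+1,t]$ is entirely negative. In the first case, the bag that has $t$ in position $\theta$ contains at most one positive, so its label is zero. In the second case the same holds for position $T+1-\theta$. Hence the rate of false alarms is at most $L_-[h_{\hat w}]$.

The expected total rate is therefore at most $\mathbb E\,\mathrm{err}(\hat w)\le8/(\gamma\sqrt n)\le\epsilon\lambda$. ∎

*Proof of Corollary 3.3.* The event $U$ forces $c_T=1$, the event $V$ forces $c_1=1$, and $Y_0=0$ forces $c_2=\dots=c_{T-1}=0$. So $\mathrm{hinge}(w^*/\gamma)=0$.

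Fix $\hat w$. A union bound gives $\Pr[Y_0=0,\hat Y=1]\le T\,L_-[h_{\hat w}]$. Now suppose $Y_0=1$, $\hat Y=0$, and $Y_s=0$ for some $|s|\le T-2$. Then for some $1\le j\le T-2$, either

- $Y_{-j}=0$, $Y_{-j+1}=1$ and $h_{\hat w}(Z_{T-j})=0$, or
- $Y_{j-1}=1$, $Y_j=0$ and $h_{\hat w}(Z_{j+1})=0$.

By stationarity, these events have total probability at most $T\,L_+[1-h_{\hat w}]$. Theorem 3.1 gives the stated bound.

In a sparse stream, a stretch $[o,e]$ can make bag $s$ positive only if $o-T+1\le s\le e-2$. This allows at most $2T-4$ consecutive positive bags, whereas the last term requires $2T-3$. ∎

## B Proof of Theorem 3.4

### B.1 Preliminaries

Both lower bounds use the following encoding in dimension $d=J(N+1)+2$. For $j\in[J]$ and $x\in\{\pm1\}^N$, let $z(j,x)=e_j\otimes(x,1)/(N+1)$. Let $\top$ and $\bot$ be the unit vectors of the two remaining coordinates.

**Lemma B.1.** *For any satisfiable conjunctions $\phi_1,\dots,\phi_J$, there is a halfspace with margin at least $(N+1)^{-2}(J+2)^{-1/2}$ that labels each $z(j,x)$ by $\phi_j(x)$, labels $\top$ positive, and labels $\bot$ negative.*

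*Proof.* Let $\phi_j$ have $s$ literals, with sign vector $\sigma\in\{0,\pm1\}^N$. Then $\sigma\cdot x+1-s$ equals $1$ when $\phi_j(x)=1$, and is at most $-1$ otherwise. Use the weights $(\sigma,1-s)$ on block $j$, the weight $1$ on $\top$, and the weight $-1$ on $\bot$. This vector has norm at most $(N+1)\sqrt{J+2}$, and every score has magnitude at least $1/(N+1)$. ∎

By padding, it suffices to learn $N$-term DNFs in $N$ variables. A *pair* $(D_0,D_1)$ consists of two distributions on $\{\pm1\}^N$ such that some such DNF equals $b$ on the support of $D_b$. Every pair has a term $\phi$ with $D_0(\phi)=0$ and $D_1(\phi)\ge1/N$, where $D(\phi)=\Pr_D[\phi=1]$.

Consider a circuit that receives $M$ samples from $D_0$, $M$ samples from $D_1$, and a challenge $x$. Its *advantage* is its acceptance probability when $x\sim D_1$, minus its acceptance probability when $x\sim D_0$.

### B.2 Main Proof

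*Proof of Theorem 3.4.* Lemma B.2 below gives $M=\mathrm{poly}(N)$, $\delta=1/\mathrm{poly}(N)$ and a polynomial size bound, such that every finitely supported distribution over pairs admits a circuit of that size with average advantage at least $\delta$. There are finitely many such circuits. By the minimax theorem, one distribution over them has advantage at least $\delta$ on every pair.

Sample $O(MN/\delta^2)$ circuits from this distribution. By Hoeffding's inequality and a union bound over the $2^{(2M+1)N}$ inputs, some sample preserves every acceptance probability to within $\delta/4$. A random circuit from this fixed list has advantage at least $\delta/2$ on every pair.

Now take any target DNF and input distribution, and let $D_0,D_1$ be the class-conditional distributions. If the class probabilities differ from $1/2$ by at least $\delta/8$, a constant hypothesis has accuracy at least $1/2+\delta/8$. Otherwise, sample $D_0$ and $D_1$ by rejection, and plug the samples into a random circuit from the list. The resulting hypothesis has expected accuracy at least $1/2+\delta/4-\delta/8$.

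Repetition and validation now give a weak learner with inverse-polynomial advantage under every distribution. By Schapire's theorem [15], such a learner can be converted into a PAC learner with polynomial overhead. ∎

**Lemma B.2.** *Assume the hypothesis of Theorem 3.4, and let $N$ be large. For every finitely supported distribution $\pi$ over pairs, some circuit of size $\mathrm{poly}(N)$ has average advantage at least $1/\mathrm{poly}(N)$. The polynomials do not depend on $\pi$.*

*Proof.* **The stream.** Let $J=N^2$ and $T=4J+4$. For each stage $j\in[J]$, independently draw a pair $(D_0^j,D_1^j)$ from $\pi$, with its term $\phi_j$. Given these pairs, generate a chain as follows. Let $y_J$ be a fair bit. For $j=J,\dots,1$:

- draw $x_j\sim D^j_{y_j}$;
- if $y_j=0$, set $y_{j-1}=0$;
- if $y_j=1$, set $y_{j-1}=0$ with probability $\phi_j(x_j)/(N D_1^j(\phi_j))$, and set $y_{j-1}=1$ otherwise.

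Whatever the pairs are, we have
$$y_j=y_{j-1}\vee\phi_j(x_j),\qquad\Pr[y_j=1]=\tfrac12(1-1/N)^{J-j}.\tag{B.2.1}$$
Put $z_j=z(j,x_j)$ for $j\ge1$. Let $z_0=\top$ if $y_0=1$, and $z_0=\bot$ otherwise. A *burst* is the palindrome $z_0,\dots,z_J,z_J,\dots,z_0$, of length $T/2$.

Pad independent bursts with $\bot$ to length $3T$, concatenate them, and choose the origin uniformly within a period. This stream is stationary and sparse. By Lemma B.1 it is separable with $d,1/\gamma\le\mathrm{poly}(N)$.

A bag meets at most one burst, in a prefix or a suffix, possibly the whole burst. Let $j$ be the largest stage it contains, which depends only on its offset. The bag is then determined by its offset and $z_0,\dots,z_j$. By (B.2.1), its label is $y_j$. It contains a whole burst with probability $(T/2+1)/(3T)\ge1/6$.

**The hybrids.** Run the assumed algorithm, cut off at its time bound, on $M=\mathrm{poly}(N)$ bags, the last of which is the test bag. It predicts correctly with probability at least $19/20$. We now alter the instances while keeping all labels.

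First replace every $z_0$ by $\bot$. By (B.2.1), this changes the experiment with probability at most $Me^{-N}$. Then, for $(i,r)\in[J]\times[M]$ in lexicographic order, replace $x_i$ in bag $r$ by a fresh draw from $D_0^i$.

In the final experiment, the label of a test bag containing a whole burst is a fair bit, independent of everything the algorithm sees. So the success probability is at most $11/12$. Since $19/20-11/12=1/30$, for large $N$ some step $(i,r)$ lowers the success probability by at least $\delta=1/(40JM)$.

**The circuit.** In the two experiments adjacent to this step, all stages below $i$ have been replaced. A bag that meets a burst, with largest stage $j$, can therefore be generated as follows.

- If $j<i$, its instances come from $D_0^1,\dots,D_0^j$. Its label is an independent bit with the mean given in (B.2.1).
- If $j\ge i$, run the chain down to $y_i$, which uses only stages above $i$. Draw $x_i$ from $D_0^i$ if it has been replaced, and from $D^i_{y_i}$ otherwise. Draw each earlier $x_l$ from $D_0^l$.

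Thus the pair of stage $i$ enters only through independent samples, and all other random choices are independent of that pair. Fix these other choices, including the algorithm's coins, so that the gap averaged over the pair of stage $i$ remains at least $\delta$. The resulting offsets, labels, bits $y_i$, instances of other stages and coins take polynomially many bits. We hard-wire them.

The circuit fills in stage $i$ from its samples, except that it uses the challenge in bag $r$ when that bag has $y_i=1$. It accepts if the algorithm predicts correctly. A challenge from $D_1$ reproduces the experiment before the step, and a challenge from $D_0$ reproduces the one after it. So its average advantage is at least $\delta$. ∎

## C Proof of Theorem 3.5

### C.1 Preliminaries

Let $K=2\log_2m$ and $\kappa=K/20$, and identify $\mathbb F_2$ with $\{\pm1\}$. Call a distribution on $\mathbb F_2^K$ *$\kappa$-uniform* if every parity of between $1$ and $\kappa$ coordinates has mean zero. Mixtures of $\kappa$-uniform distributions are $\kappa$-uniform.

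**Lemma C.1.** *There are subspaces $C_1,C_2\subset\mathbb F_2^K$ of size $m$, with $C_1\cap C_2=\{0\}$, such that the uniform distribution on every coset of either is $\kappa$-uniform.*

*Proof.* Choose two independent uniform subspaces of dimension $K/2$. They intersect trivially with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$.

The second property holds if neither dual contains a nonzero vector of weight at most $\kappa$. There are at most $2^{0.3K}$ such vectors. Each lies in a given dual with probability at most $2^{-K/2}$. So this property fails with probability at most $2\cdot2^{-0.2K}\le1/8$. ∎

### C.2 Main Proof

Write $C_1=\{v_1,\dots,v_m\}$, with indices taken modulo $m$, and fix $a\notin C_1$. The family is indexed by ordered tuples $S$ of $K$ distinct coordinates of $x\in\{\pm1\}^m$. Apply Lemma B.1 with $J=N=m$ and $\phi_i(x)=\mathbf 1[x_S=v_i]$.

To generate an *episode*, choose $i\in[m]$ uniformly, and choose the coordinates of $x$ outside $S$ uniformly. Define two blocks:

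- $B$ is $z(i+1,x),\dots,z(i+m-1,x)$, with each instance repeated $k$ times, so $|B|=T-1$;
- $W$ is $z(i,x)$ repeated $k$ times.

The coordinates $x_S$ and the form of the episode are chosen as follows.

- With probability $m/(m+1)$, draw $x_S$ uniformly from $v_i+C_2$. If $x_S=v_i$, the episode is $BWB$ and is called *real*. Otherwise it is just $B$.
- With probability $1/(m+1)$, draw $x_S$ uniformly from $a+C_1$. The episode is $BWB$ and is called a *decoy*.

Pad independent episodes with $\bot$ to length $5T$, concatenate them, and choose the origin uniformly within a period. Only real episodes have $x_S\in C_1$. Hence the only positives are the blocks $W$ of real episodes, and the stream is sparse.

A bag meets at most one episode. It is described by $x$ and its *pattern*, which lists the index, or $\bot$, at each position. For an all-$\bot$ bag, take $x$ to be uniform.

*Proof of Theorem 3.5.* Part a) follows from the construction and Lemma C.2 below. For part b), let $P_S$ be the law of a labeled bag. Let $P_0$ have the same law of $\xi=(\text{pattern},\text{label})$, with $x$ uniform and independent of $\xi$. By Lemma C.2, $P_0$ does not depend on $S$, and every predictor has error at least $p$ under $P_0$.

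Take any query $\psi(\xi,x)\in[-1,1]$, with Fourier coefficients $\hat\psi_\xi$ in $x$. For $A\subseteq[K]$, let $S(A)$ be the corresponding set of coordinates. Since $x_S$ is $\kappa$-uniform given $\xi$,
$$\big|\mathbb E_{P_S}\psi-\mathbb E_{P_0}\psi\big|\le\mathbb E_\xi\sum_{|A|>\kappa}\big|\hat\psi_\xi(S(A))\big|.$$
For uniformly random $S$ and $|A|>\kappa$, Parseval's identity gives $\mathbb E_S\,\hat\psi_\xi(S(A))^2\le\binom m{|A|}^{-1}\le\binom m\kappa^{-1}$. By Cauchy–Schwarz,
$$\mathbb E_S\big(\mathbb E_{P_S}\psi-\mathbb E_{P_0}\psi\big)^2\le\beta:=4^K\binom m\kappa^{-1}=m^{-\Omega(\log m)}.\tag{C.2.1}$$

Consider an algorithm making $q$ queries of tolerance $\tau$, and an oracle that answers according to $P_0$ whenever this is valid. Fix the algorithm's coins. The $P_0$ answers determine $q$ queries and an output predictor, none of which depends on $S$.

Apply (C.2.1) and Markov's inequality to these queries and to the predictor's error indicator. Except with probability $\beta(q/\tau^2+4/p^2)$ over $S$, all the $P_0$ answers are valid and the predictor has error at least $p/2$ under $P_S$. Success with probability $2/3$ therefore requires $q/\tau^2\ge m^{\Omega(\log m)}$. ∎

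**Lemma C.2.** *The law of $\xi$ does not depend on $S$. Given $\xi$, the vector $x_S$ is $\kappa$-uniform and the other coordinates of $x$ are independent and uniform. Patterns containing $\bot$ have label zero. The remaining patterns have total probability $2p$, where*
$$p=\frac{km}{5T(m+1)}\ge\frac1{5(m+1)},$$
*and given any of them the label is a fair bit.*

*Proof.* The all-$\bot$ pattern is immediate. There are two other cases.

a) *The pattern contains $\bot$ and some index.* The bag then sees a prefix of the initial $B$ or a suffix of the final $B$, so its label is zero. The pattern determines $i$. Every episode with this $i$, whether $B$ or $BWB$, produces the pattern at exactly one offset. Hence $x_S$ has its law conditional on $i$ alone. This is a mixture of the uniform distributions on $v_i+C_2$ and $a+C_1$, so it is $\kappa$-uniform.

b) *The pattern does not contain $\bot$.* The bag lies inside $BWB$, at one of $T-1+k=km$ offsets. It meets $W$ because $|B|=T-1$. So its label is one for a real episode and zero for a decoy.

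The indices in $BWB$ follow a fixed periodic sequence of period $km$, and the offsets cover each phase exactly once. Thus the pattern is independent of $i$, of $x$, and of whether the episode is real. Real episodes and decoys each have probability $1/(m+1)$, which gives the value of $p$ and the fair label.

Given label one, $x_S=v_i$ is uniform on $C_1$. Given label zero, it is uniform on $a+C_1$. Both distributions are $\kappa$-uniform by Lemma C.1.

In both cases the probabilities of the patterns do not involve $S$, and the coordinates outside $S$ are independent of $(\xi,x_S)$. ∎
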